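# A Short Proof that CFR⁺ Converges in Sequential Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Normal-form games with sequential strategies (NFGSS) model security problems in which two players act in separate Markov decision processes. Lisý, Davis, and Bowling showed that CFR⁺ minimizes regret in these games even though its strategies forget the past. We give a two-paragraph proof of their bound that relies on no other result. It follows a single quantity along a player's path: the expected payoff of the whole game, summed over the iterations. The proof also replaces the number of information sets in the bound by the length of the longest path. We then apply the same argument to the algorithm as implemented, with alternating updates and weighted averaging.

---

Patrolling a border or inspecting tickets on a train line requires a sequence of decisions made without seeing the adversary (Jiang et al. 2013; Bosansky et al. 2015). Lisý, Davis, and Bowling (2016) proposed to solve such games with CFR⁺ (Tammelin et al. 2015), keeping one regret vector for each state. Their appendix withdraws the original justification, Theorem 2, and replaces it with Theorem 5. That theorem bounds the regret of CFR⁺ against all strategies, including those that remember the whole path, and it is the result we prove here.

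Their proof works in the perfect-recall refinement of the game. It builds bijections between terminal histories to show that the regrets of merged information sets are proportional. It then applies the regret decomposition theorem of Zinkevich et al. (2008), regroups the terms, and invokes two lemmas of Tammelin et al. (2015). Later analyses of counterfactual regret minimization on acyclic graphs are also reductions. Zhang, Farina, and Sandholm (2023) use the scaled extensions of Farina et al. (2019). Carminati et al. (2026) show that their algorithm reproduces the iterates of CFR on the unfolded tree.

The closest earlier argument, and the shortest route we know of, comes from online learning in Markov decision processes (Even-Dar, Kakade, and Mansour 2009; Shani et al. 2020; Jonckheere, Mignacco, and Stoltz 2025). It combines a regret bound at each state with the performance difference lemma (Kakade and Langford 2002). Bai et al. (2022) argue similarly in game trees. The general statement by Jonckheere, Mignacco, and Stoltz concerns the reward still to come in a layered process, with bounded rewards per step and memoryless comparators. To obtain Theorem 5 from it, one must adapt each of these features and relate its value functions to counterfactual values.

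We avoid these translations by working with the expected payoff of the *whole* game given a path, and by summing over the iterations before considering any comparator. The resulting function is preserved in expectation by chance, and no action can raise it by much. The theorem follows from these two facts. The ideas involved are classical and are credited after the proof. Our contribution is an arrangement of them that needs no intermediate lemma.

## Game Model

In an NFGSS, each player $i\in\{1,2\}$ controls a finite acyclic Markov decision process (MDP) with states $S_i$, actions $A_i$, initial state $s_i^0$, and transition probabilities $P(s,a,s')$. The actions available in $s$ form the set $A(s)\subseteq A_i$, and $s$ is *terminal* if this set is empty.

A *path* is an alternating sequence of states and actions that starts at $s_i^0$ and uses only available actions and transitions of positive probability. It may end in a state or in an action, and it is *complete* if it ends in a terminal state. We discard states that lie on no path. The players generate complete paths $z_1,z_2$ independently, without observing each other, and receive

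$$
u_1(z_1,z_2)=-u_2(z_1,z_2)=\sum_{(s_1,a_1)\in z_1}\ \sum_{(s_2,a_2)\in z_2}U\big((s_1,a_1),(s_2,a_2)\big),\tag{1}
$$

where $U$ is an arbitrary real *marginal utility* function. We also write $u_i$ for the expected payoff of a pair of strategies.

Let $\Delta$ be the difference between the largest and smallest values of $u_1(z_1,z_2)$. Individual marginal utilities may be much larger than $\Delta$. Let $d_i$ be the largest number of actions on a path of player $i$, and let $k_i=\max_{s\in S_i}|A(s)|\le|A_i|$.

## Background

This section contains only the definitions needed to state the theorem.

### Extensive-form games

In the extensive-form game $\Gamma$ corresponding to an NFGSS, player 1 traverses her MDP and then player 2 traverses his. The transitions are chance moves. The collection $\mathcal I_i$ contains one information set $I_s$ for each nonterminal state $s\in S_i$, so a strategy in $\Gamma$ chooses a distribution over actions from the current state alone. In the *perfect-recall refinement* $\Gamma'$, the choice may depend on the player's entire path. No path repeats a state, so $d_i\le|\mathcal I_i|$.

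### Counterfactual Regret Minimization

Fix a player $i$. In iteration $t$ she uses a strategy $\sigma_i^t$ of $\Gamma$, and her opponent uses some strategy $\mu^t$. For a path $h$ of player $i$, define

$$
V^t(h)=\text{her expected payoff when } h \text{ is completed using } \sigma_i^t \text{ and the opponent plays } \mu^t .
$$

This is the full payoff (1), including the part earned by $h$. It is defined whether or not $\sigma_i^t$ would produce $h$.

The *counterfactual regret* of action $a$ at $I_s$ is the expected gain from playing $a$, summed over the histories in $I_s$. Each history is weighted by the probability that chance and the opponent play to it. The opponent's path is averaged under $\mu^t$ whichever player moves first, so this definition reads

$$
r^t(I_s,a)=\sum_{h\text{ ending in }s}\pi_c(h)\,\big(V^t(ha)-V^t(h)\big),\tag{2}
$$

where $\pi_c(h)>0$ is the product of the transition probabilities on $h$.

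CFR⁺ maintains vectors indexed by $A(s)$,

$$
Q^0(I_s)=0,\qquad Q^t(I_s)=\big(Q^{t-1}(I_s)+r^t(I_s)\big)^+,\tag{3}
$$

where $(\cdot)^+$ is the coordinatewise positive part. The distribution $\sigma_i^t(s)$ is proportional to $Q^{t-1}(I_s)$, or uniform if that vector is zero. The player's *regret in $\Gamma'$* is

$$
R_i^T=\max_\tau\sum_{t=1}^T\big(u_i(\tau,\mu^t)-u_i(\sigma_i^t,\mu^t)\big),
$$

where $\tau$ ranges over her strategies in $\Gamma'$.

## Regret of CFR⁺ in NFGSS

An example shows why it helps to follow one path at a time. Suppose the opponent makes one forced move. The player passes through $m$ states, each with two actions that earn nothing and lead to the next state. She then chooses between payoffs 1 and 0, so $\Delta=1$. Since $2^m$ paths reach this last choice, the better action has counterfactual regret $2^{m-1}$ in the first iteration.

The vectors $Q^T$ can therefore be exponentially large. In particular, the last step of the original proof, which bounds their entries by $\Delta\sqrt{|A_i|T}$, needs a rescaling. Along any single path, however, the better action raises the expected payoff by only $1/2$. This is the quantity we track.

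**Theorem 1.** *If player $i$ selects her strategies by CFR⁺ in $\Gamma$, then for any opponent strategies $\mu^1,\dots,\mu^T$, her average regret in $\Gamma'$ satisfies*

$$
\frac1T R_i^T\ \le\ \frac{\Delta\, d_i\sqrt{k_i}}{\sqrt T}\ \le\ \frac{\Delta\,|\mathcal I_i|\sqrt{|A_i|}}{\sqrt T}.
$$

The right-hand side is the bound in Theorem 5 of Lisý, Davis, and Bowling (2016).

*Proof.* Let $\Phi=\sum_{t=1}^T V^t$ and $B=\Delta\sqrt{k_iT}$. We first show that no action raises $\Phi$ by more than $B$. Fix a path $h$ ending in a nonterminal state $s$, and put $g^t(a)=V^t(ha)-V^t(h)$. Then $\sigma_i^t(s)\cdot g^t=0$ by the definition of $V^t$, and $|g^t(a)|\le\Delta$ because both terms are averages of payoffs. By (1), the state-action pairs in $h$ contribute equally to the two terms, and what remains depends on $h$ only through $s$. So (2) says $r^t(I_s)=c\,g^t$, with $c>0$ independent of $t$. The vectors $q^t=Q^t(I_s)/c$ thus satisfy $q^t=(q^{t-1}+g^t)^+$, and $q^{t-1}\cdot g^t=0$ because $q^{t-1}$ is a multiple of $\sigma_i^t(s)$. Hence, in the Euclidean norm,

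$$
g^t\le q^t-q^{t-1}
\qquad\text{and}\qquad
\|q^t\|^2\le\|q^{t-1}+g^t\|^2\le\|q^{t-1}\|^2+k_i\Delta^2 .\tag{4}
$$

Summing both over $t$ gives $\Phi(ha)-\Phi(h)\le q^T(a)\le\|q^T\|\le B$.

Now let the player follow any strategy $\tau$ of $\Gamma'$, and evaluate $\Phi$ along her path. It starts at $\sum_t u_i(\sigma_i^t,\mu^t)$, and its expected final value is $\sum_t u_i(\tau,\mu^t)$. Transitions do not change it in expectation, since $\Phi(ha)=\sum_{s'}P(s,a,s')\,\Phi(has')$. Each of her at most $d_i$ actions raises it by at most $B$. Therefore $R_i^T\le d_iB$. ∎

The cancellation of past utility is the observation behind Lemma 4 of Lisý, Davis, and Bowling. The inequalities (4) are the argument of Blackwell (1956) and Hart and Mas-Colell (2000), in the form given by Tammelin et al. (2015). Dividing by $c$ uses the familiar scale invariance of regret matching. The second paragraph is the telescoping idea that also proves the performance difference lemma.

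The savings come from the choice of $V^t$. Counterfactual regret is already a sum of its increments, so no second notion of value is introduced. Its values are averages of actual payoffs, so the bound by $\Delta$ is immediate. It is defined on paths, so neither the comparator's memory nor unequal path lengths need separate treatment. The proof uses no bijection between histories, no regrets of refined information sets, no state distributions of the comparator, and no decomposition theorem.

## Convergence of NFGSS-CFR⁺

The algorithm NFGSS-CFR⁺ of Lisý, Davis, and Bowling runs directly on the MDPs. A backward pass computes the expected marginal utility still to come from each state and after each action. The difference of these two values is $g^t(a)$, and the algorithm uses it in place of $r^t(I_s,a)$ in (3). It therefore stores $q^t$ and selects the same strategies as CFR⁺ in $\Gamma$.

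The updates alternate: in iteration $t$, player 1 faces $\sigma_2^t$ and then player 2 faces $\sigma_1^{t+1}$. Let $\delta_\sigma(s,a)$ be the probability that strategy $\sigma$ reaches $s$ and plays $a$. Up to a common factor, the algorithm accumulates

$$
\bar\delta_1=\sum_{t=1}^T w_t\,\delta_{\sigma_1^{t+1}},\qquad
\bar\delta_2=\sum_{t=1}^T w_t\,\delta_{\sigma_2^{t}},\qquad
w_t=\frac{2t}{T(T+1)} .
$$

It returns $\bar\sigma_i(s)$ proportional to $\bar\delta_i(s,\cdot)$, chosen arbitrarily where this vector is zero.

With alternating updates, small regret alone does not imply an approximate equilibrium (Farina, Kroer, and Sandholm 2019). Burch, Moravcik, and Schmid (2019) resolved this for perfect-recall games by showing that an update never lowers the player's payoff against the strategy she just faced. Related improvement properties appear in Jonckheere, Mignacco, and Stoltz (2025) and Anagnostides et al. (2025). We follow the same plan, using the proof of Theorem 1 for both the regret and the improvement.

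**Proposition 2.** *After $T$ iterations, NFGSS-CFR⁺ returns an $\epsilon$-Nash equilibrium of $\Gamma'$, and hence of the NFGSS, with*

$$
\epsilon=\frac{2\Delta\,\big(d_1\sqrt{k_1}+d_2\sqrt{k_2}\big)}{\sqrt T}.
$$

*Proof.* We treat the weights, the alternation, and the normalization in turn.

1) Since $q^{t-1}\ge0$, (4) gives $t\,g^t\le t\,q^t-(t-1)\,q^{t-1}$. So no action raises $\sum_t w_tV^t$ by more than $w_TB\le2\Delta\sqrt{k_i/T}$. Apply the second paragraph of the proof of Theorem 1 to this function for each player, and add the results. Using $u_2=-u_1$, we obtain for all strategies $\tau_1,\tau_2$ of $\Gamma'$

$$
\sum_t w_t\big(u_1(\tau_1,\sigma_2^t)+u_2(\sigma_1^{t+1},\tau_2)\big)
\le\epsilon-\sum_t w_t\big(u_1(\sigma_1^{t+1},\sigma_2^t)-u_1(\sigma_1^t,\sigma_2^t)\big).\tag{5}
$$

2) We claim that $\sigma_1^{t+1}(s)\cdot g^t\ge0$ at every nonterminal state $s$ of player 1. Each coordinate of $q^t-q^{t-1}$ is zero or has the sign of the same coordinate of $g^t$. Thus $q^t\cdot g^t=(q^t-q^{t-1})\cdot g^t\ge0$, which proves the claim if $q^t\ne0$. If $q^t=0$, then $q^{t-1}+g^t\le0$, so $\|q^{t-1}\|^2=q^{t-1}\cdot(q^{t-1}+g^t)\le0$. In that case $\sigma_1^{t+1}(s)=\sigma_1^t(s)$ and the product is zero.

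Consequently, $V^t$ does not decrease in expectation along a path generated by $\sigma_1^{t+1}$. It starts at $u_1(\sigma_1^t,\sigma_2^t)$ and has expected final value $u_1(\sigma_1^{t+1},\sigma_2^t)$. The right side of (5) is therefore at most $\epsilon$.

3) At each nonterminal state $s$, every $\delta_\sigma$ satisfies

$$
\sum_a\delta(s,a)=\mathbf 1[s=s_i^0]+\sum_{s',a'}\delta(s',a')\,P(s',a',s),
$$

and so does the convex combination $\bar\delta_i$. Both $\bar\delta_i$ and $\delta_{\bar\sigma_i}$ divide the total at $s$ according to $\bar\sigma_i(s)$, so they agree by induction in topological order. By (1) and the independence of the two paths, expected payoffs are bilinear in the players' vectors $\delta$. The left side of (5) thus equals $u_1(\tau_1,\bar\sigma_2)+u_2(\bar\sigma_1,\tau_2)$. Its maximum over $\tau_1,\tau_2$ is the sum of the two players' best gains from deviating. Both gains are nonnegative, so each is at most $\epsilon$. ∎

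Proposition 3 of Lisý, Davis, and Bowling states the iteration count $T_0=\max_i\Delta^2|S_i|^2|A_i|/\epsilon^2$, derived through the withdrawn theorem. Theorem 1 confirms that each average regret is at most $\epsilon$ after $T_0$ iterations. For the returned profile, Proposition 2 gives the count $16\max_i\Delta^2d_i^2k_i/\epsilon^2$. This is at most $T_0$ whenever $4d_i\le|S_i|$ for both players. In general it is at most $16T_0$, and we do not claim the smaller constant. For comparison, their largest transit game lasts 28 time steps and has more than 5000 states in each MDP.

## Conclusions

The regret bound for CFR⁺ in NFGSS follows from one function on paths, which chance preserves in expectation and an action raises by at most $\Delta\sqrt{k_iT}$. The resulting bound depends on the length of play and not on the number of states. The same argument handles the alternating updates and linear weights used in practice.

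The proof of Theorem 1 uses the additive form (1) only once, to show that $V^t(ha)-V^t(h)$ depends on $h$ through its last state alone. The theorem therefore holds for any payoff function with this property, which may help in identifying other security models where players can safely forget their past.
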